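# The price of crossover in a genetic algorithm with vanishing perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal convergence exponent of Cerf's genetic algorithm grows linearly with the population size $m$. We call its ratio to $m$ the speed, and we determine how much speed a crossover can destroy. If the speed without crossover is $s$ and the mutation graph has diameter $R$, then every crossover satisfying Cerf's three conditions has speed at least $s^2/(2R)-O(1/m)$. This bound is attained in the limit for every $R\ge2$ and every $s\in(0,1)$. On binary words of length at least six, every crossover which conserves letters and can create a new word suffers a quadratic loss on suitable fitness functions, however the parameters are tuned. The speed need not converge as $m\to\infty$. Finally, any two finite sets of population sizes $m\ge5$ are, for some binary landscape, exactly the sizes $m\geq 5$ at which the algorithm fails with and without one-point crossover.

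## 1. Introduction

The large deviation theory of genetic algorithms was developed by Cerf [2–4], using the methods of Freidlin and Wentzell [8], Catoni [1] and Trouvé [12]. In the algorithm of [2], mutations and the selection of inferior individuals are rare events, while crossover keeps a fixed probability. Above a critical population size, the process concentrates on the global maxima. With the best schedule, its error after $n$ generations has order $n^{-\alpha_{\rm opt}}$, and $\alpha_{\rm opt}$ lies between two increasing affine functions of the population size.

Crossover is expected in [2] to improve the algorithm. Section 9 of that paper raises the problem of understanding its effect on $\alpha_{\rm opt}$ and treats one favorable example. We find the best guarantee valid for all landscapes: **a crossover can square the exponent per individual, and it can do no worse.**

The reason is as follows. A point which is almost optimal slows the algorithm, and so does a deep trap. Without crossover these are separate obstacles, and the worse of the two sets the speed. With crossover, the almost optimal point can mate with every copy of the optimum and send the whole population into the trap. The two obstacles then multiply.

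We also show that two other results of [2] cannot be strengthened in the natural way. The linear growth of $\alpha_{\rm opt}$ need not have a limiting slope. The critical population size need not be a threshold: from size five on, the successes and failures below it can follow any pattern, and the patterns with and without crossover can be prescribed independently.

That recombination breaks up good combinations of genes is a classical idea in population genetics. In the runtime analysis of other evolutionary algorithms, Jansen and Wegener [9] proved that crossover can help, and Richter, Wright and Paxton [10] proved that it can be very harmful. Storch [11], Witt [13] and Chen, Tang, Chen and Yao [5] built functions on which performance depends drastically on the population size. With vanishing perturbations, de Silva and Suzuki [6] studied the stationary law for a fixed crossover probability, and François [7] compared exploration/selection algorithms with simulated annealing. We know of no earlier general comparison between the exponents with and without crossover. All our statements concern the asymptotic regime of [2], where the perturbations vanish at fixed population size.

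Section 2 recalls the model and Section 3 states the results. Section 4 corrects the numerical example of [2]. The lower bound is proved in Section 5 and its sharpness in Section 6. Section 7 treats the population sizes. The Appendix gives the example without a limiting slope.

*General conventions.* We write $t^+=\max(t,0)$ and identify a point with the corresponding singleton. Constants in $O(\cdot)$ may depend on the landscape and on the parameters $a,c$, but not on $m$.

## 2. The algorithm and its costs

### 2.1. The transition mechanism

A landscape consists of a finite set $E$, a positive nonconstant fitness function $f$, an irreducible mutation kernel $\alpha$ on $E$, and a crossover kernel $\beta$ on $E\times E$. Every crossover is assumed to satisfy the conditions of [2]:
$$
\beta((i,i),(i,i))=1,\quad \beta((i,j),(i,j))>0,\quad \beta((i,j),(i',j'))=\beta((j,i),(j',i')).\tag{1}
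$$
The diameter $R$ is the least integer such that any point can be reached from any other by at most $R$ mutations. We denote by $\beta_0$ the kernel which only permutes the parents. A subscript $0$ on a cost refers to this algorithm without crossover. In examples we specify the *deficit* $h=\max f-f$.

The population has $m$ slots. The *groups* are the pairs of slots $(1,2),(3,4),\dots$, together with the last slot if $m$ is odd. The *pool* is the set of points present just after crossover. Fix $a,c>0$ and a large parameter $l$. A generation starting from the pool $A$ has three stages.

1. *Selection.* For each fitness level represented in $A$, say by $k$ points, the first slots are divided into $k$ consecutive blocks of length $2\lfloor m/(2k+2)\rfloor$. These are assigned to the $k$ points by a uniform bijection. The remaining slots are free for this level. Each slot independently draws a level $\lambda\in f(A)$ with probability proportional to $l^{c\lambda}$. It receives the owner of its block at that level or, if it is free, a uniform point of $A$ at that level.
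2. *Mutation.* Each individual $i$ independently becomes $j\ne i$ with probability $\alpha(i,j)l^{-a}$.
3. *Crossover.* The kernel $\beta$ acts independently on the pairs. An unpaired individual is unchanged.

If $f$ is injective on $A$, any slot can receive any point of $A$.

### 2.2. Costs and the convergence exponent

A mutation costs $a$. Giving a slot the point $i$ of the pool $A$ costs $c(\max_A f-f(i))$. Crossover is free. Let $V(A,B)$ be the least cost of a possible sequence of generations leading from the pool $A$ to the pool $B$. It satisfies the triangle inequality, and $V\le V_0$ by (1). In the paths we construct, only the mutations and crossovers that we mention take place.

Suppose that $m\ge2(\Lambda+1)$, where $\Lambda$ is the largest size of a level set of $f$. The attractors of [2] then correspond to the nonempty sets $K\subset E$ on which $f$ is constant, and we identify them with these sets. One passes at no cost between such a pool and the populations of its attractor. Hence $V$ agrees on attractors with the communication cost of [2]. Every pool leads at no cost to the set of its fittest points. The ideal attractor $K^*$ is the set of global maxima.

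A $K$-graph is a spanning tree on the attractors, directed toward $K$. Let $W(K)$ be the least total $V$-cost of a $K$-graph, and put
$$H(K)=\min_{K'\ne K}V(K,K').$$
We use the following results of [2].

**(C1)** The equilibrium law concentrates, as $l\to\infty$, on the attractors minimizing $W$ (Proposition 12.3 and the reduction following it).

**(C2)** For large $m$, the attractor $K^*$ is the only minimizer of $W$, and each cycle not containing it consists of one attractor (Theorems 15.5 and 8.2). The formula for the exponent in the Appendix of [2] therefore reads
$$
\alpha_{\rm opt}=\min_{K\ne K^*}\frac{W(K)-W(K^*)}{H(K)},
$$
where a ratio with $H(K)=0$ is infinite.

**(C3)** $W(K^*)=O(1)$ (Lemmas 14.1 and 14.2).

A $K$-graph contains a path from $K^*$ to $K$. Conversely, a $K^*$-graph becomes a $K$-graph if we delete the arrow leaving $K$ and add $K^*\to K$. Thus $V(K^*,K)\le W(K)\le V(K^*,K)+W(K^*)$. Positive costs are bounded away from zero uniformly in $m$, so
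$$
\alpha_{\rm opt}=Q+O(1),\qquad Q=\min_{K\ne K^*}\frac{V(K^*,K)}{H(K)}.\tag{2}
$$
The *speed* is $s_m(\beta)=\alpha_{\rm opt}/m$.

### 2.3. The case $E=\{0,1\}^N$

On binary words, a mutation always flips one uniformly chosen letter, so $R=N$. A crossover is *conservative* if, at each position, the two offspring carry the two letters of the parents. Examples are $\beta_0$, uniform crossover, and the one-point crossover of [2, Section 4], which cuts both parents at a random position and exchanges their tails. Conservative crossovers have the following property.

**(P)** If the restrictions of the parents to a set of positions differ in at most one letter, then the offspring have the same two restrictions, up to order.

## 3. Main results

**Theorem 3.1 (Quadratic lower bound).** *For every landscape and all $a,c>0$,*
$$
s_m(\beta)\ \ge\ \frac{s_m(\beta_0)^2}{2R}-O\!\left(\frac1m\right).
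$$

The proof also gives $\limsup s_m(\beta_0)\le1$. The next result therefore covers the interior of the whole possible range.

**Theorem 3.2 (Equality).** *For every $R\ge2$ and $\delta\in(0,1)$, there is a landscape of diameter $R$ such that, for $a=c=1$,*
$$
\lim_{m\to\infty}s_m(\beta_0)=\delta,\qquad \lim_{m\to\infty}s_m(\beta)=\frac{\delta^2}{2R}.
$$
*Moreover, $\limsup s_m(\beta)\le\delta^2/(2R-4\delta)$ for all $a,c>0$.*

This landscape has a nonsymmetric mutation kernel and an artificial crossover. The quadratic loss also occurs with the usual operators.

**Theorem 3.3 (Binary words).** *In each of the following cases there is an injective fitness function on $\{0,1\}^N$ such that $\liminf s_m(\beta_0)\ge\delta$ for $a=c=1$, while the displayed bound holds for all $a,c>0$.*

(i) *$N\ge8$ is even, $\beta$ is the one-point crossover and $0<\delta\le1/20$:*
$$\limsup_{m\to\infty}s_m(\beta)\le \frac{3\delta^2}{N-6}.$$

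(ii) *$N\ge6$, $\beta$ is any conservative crossover which can produce, from some pair, a word different from both parents, and $0<\delta\le1/(16N)$:*
$$\limsup_{m\to\infty}s_m(\beta)\le 32N\delta^2.$$

Part (i) matches Theorem 3.1 up to an absolute constant. By part (ii), a conservative crossover can avoid the quadratic loss on all fitness functions only by never creating a new word.

Proposition 8.7 of [2] states that $0<\liminf s_m\le\limsup s_m<\infty$. The middle inequality can be strict.

**Proposition 3.4.** *There are a landscape with four points and parameters $a,c$ for which $s_m(\beta)$ tends to $1/16$ along even $m$ and to $1/12$ along odd $m$.*

We turn to the critical population size. Say that the algorithm *settles on* $i$ if the equilibrium probability of the population $(i,\dots,i)$ tends to one as $l\to\infty$.

**Theorem 3.5 (Arbitrary sets of failures).** *Let $N\ge5$ and $a,c>0$. Let $\beta$ be a conservative crossover on $\{0,1\}^N$ which can exchange just the last letters of any two parents. Let $S,S_0$ be finite subsets of $\{5,6,\dots\}$. Suppose that $\{5,6,\dots\}$ can be divided into at most $2^{N-4}$ intervals on each of which $1_S$ and $1_{S_0}$ are constant.*

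*Then there is an injective fitness function with exactly two local maxima, the global maximum $u$ and another point $v$, such that for every $m\ge5$:*

(i) *with $\beta$, the algorithm settles on $v$ if $m\in S$, and on $u$ otherwise;*

(ii) *with $\beta_0$, it settles on $v$ if $m\in S_0$, and on $u$ otherwise.*

The one-point crossover satisfies the hypothesis. All pairs of subsets of $\{5,\dots,M\}$ thus occur with words of length $\log_2M+O(1)$. Already for $N=5$, adding crossover can raise the critical size from at most five to an arbitrarily large value, and so can removing it.

## 4. A numerical example

Section 9 of [2] considers $\{0,1\}^4$ with one-point crossover. A word with $0,1,2,3,4$ ones has fitness $1000,900,800,0,1100$, respectively. As computed there, $H(0000)=4a+200c$ for large $m$. Every other attractor $K\ne K^*$ has a fitter neighbor, so $H(K)\le a$.

A single individual can be sent from $1111$ to $0000$ at bounded cost. Now fill the last group with $0000$ and every other pair with $(1111,0000)$. This costs $50cm+O(1)$. Crossover can turn each mixed pair into $(1100,0011)$, after which $0000$ is the fittest point. Alternatively, we can keep one copy of $0000$ and mutate all copies of $1111$, at cost $am+O(1)$.

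Conversely, consider the first generation in which $1111$ is lost. By (P), each pair must select an inferior point or undergo two mutations. This costs at least $\lfloor m/2\rfloor\min(100c,2a)$. Formula (2) gives
$$
\lim_{m\to\infty}s_m(\beta)=\frac{\min(a,50c)}{4a+200c}.
$$

The numerator given in [2] is $\min(a,100c)$. At the value $a=100c$ chosen there, the speed is $1/12$ rather than $1/6$, which is below the value $1/10$ for independent annealing. The qualitative conclusion of the example survives, since $a=50c$ gives $1/8$.

## 5. The costs of leaving the ideal attractor

Throughout this section $m$ is large.

**Lemma 5.1.** (i) *$V_0(K^*,A)=O(1)$ for every set $A\supset K^*$.*

(ii) *$V_0(K^*,K)\le aRm+O(1)$ for every attractor $K$.*

*Proof.* Every block has at least $2|E|$ slots. For each point of a pool we can therefore reserve two slots in its block, with all reserved slots distinct. Filling these with their points, while the other slots draw the top level, costs $O(1)$.

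If the pool is not $E$, irreducibility allows one reserved copy to mutate to a new point. We thus reach the pool $E$ at bounded cost. One more generation, with slots reserved only for the points of $A$, proves (i).

For (ii), start from the pool $E$. In each generation, reserve slots for the points of $K$ and let the other slots draw the top level. Then mutate every individual outside $K$ one step closer to $K$. The pool always contains $K$, and the largest distance from one of its points to $K$ decreases until it is zero. After at most $R$ generations, each costing at most $am+O(1)$, the pool is $K$. $\square$

**Lemma 5.2.** *We have $H_0(K^*)\le am+O(1)$ and $H(K^*)\ge\frac12H_0(K^*)-O(1)$.*

*Proof.* Let $\delta^*$ be the gap between the two largest values of $f$, and put $\mu=\min(a,c\delta^*)$. Let $b$ be the block length for the level $K^*$ if $|K^*|\ge2$, and let $b=m$ otherwise. When the pool contains $K^*$, each maximum $e$ has $b$ slots which receive $e$ if they draw the top level. They include $\lfloor b/2\rfloor$ pairs.

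On a path from $K^*$ to another attractor, consider the first generation in which some maximum $e$ is lost. Each of its $\lfloor b/2\rfloor$ pairs must draw a lower level or mutate, since crossover leaves $(e,e)$ unchanged. Hence $H(K^*)\ge\mu\lfloor b/2\rfloor$.

Without crossover, reach the pool $E$ at bounded cost and fix a maximum $e$. Give other maxima to all slots outside the $b$ slots of $e$. In these $b$ slots, either draw the second level, or select $e$ and mutate it, whichever is cheaper. The next pool does not contain $e$. Hence $H_0(K^*)\le\mu b+O(1)$. $\square$

*Proof of Theorem 3.1.* We use the minimum defining $Q_0$ in two ways. Without crossover, no attractor can be left without a mutation, so $H_0(K)\ge a$ for all $K$. Choosing $K\neq K^*$ to minimize $V_0(K^*,K)$ gives
$$Q_0\le H_0(K^*)/a\le m+O(1).$$
By Lemma 5.2, there is a constant $C$ such that, for every $K\ne K^*$,
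$$V(K^*,K)\ge H(K^*)\ge \tfrac12aQ_0-C.$$
On the other hand, the definition of $Q_0$ and Lemma 5.1 give, after increasing $C$,
$$H(K)\le H_0(K)\le\frac{V_0(K^*,K)}{Q_0}\le\frac{aRm+C}{Q_0}.$$
Therefore
$$Q\ge\frac{(aQ_0/2-C)\,Q_0}{aRm+C}=\frac{Q_0^2}{2Rm}-O(1),$$
and (2) completes the proof. $\square$

## 6. Landscapes with a quadratic loss

In this section $f$ is injective, so the attractors are the points of $E$. The global maximum is $u$.

**Lemma 6.1 (Collapse).** *Suppose that $\beta$ can turn $(u,w)$ into two points, neither of them fitter than $v$. Then $V(u,v)\le c\,h(w)\,m/2+O(1)$.*

*Proof.* Reach the pool $E$ by Lemma 5.1. Fill the last group with $v$ and all other pairs with $(u,w)$, and apply the given crossover to these pairs. The fittest point of the new pool is $v$. $\square$

**Lemma 6.2 (Trap).** *Let $\beta$ be conservative on $\{0,1\}^N$. If $h\ge h(v)+D$ at distances one and two from $v$, where $D>0$, then $H(v)\ge\min(am,cD)$.*

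*Proof.* Take a path from $v$ to another attractor with fewer than $m$ mutations. As long as selection gives $(v,\dots,v)$, the next pool lies within distance two of $v$. It also contains $v$, by (P), because some group has fewer mutations than slots. The path must therefore select another point from such a pool, at cost at least $cD$. $\square$

**Lemma 6.3 (Descent without crossover).** *Let $a=c=1$.*

(i) *If $h\ge\delta$ outside $u$, where $\delta\le1$, then $V_0(u,i)\ge\delta m$ for all $i\ne u$.*

(ii) *Let $\Psi:E\to\mathbb Z$ increase by at most one under each mutation. Suppose that $h(j)-h(i)\ge\Psi(j)-\Psi(i)$ whenever $\Psi(j)>\Psi(i)$. Then $V_0(u,v)\ge m(\Psi(v)-\Psi(u))$.*

*Proof.* When $u$ is lost, each slot selects another point or mutates. This gives (i).

For (ii), consider a generation from $A$ to $B$. The fittest point of $A$ minimizes $\Psi$ on $A$. A slot holding $j$ after mutation has therefore paid at least $\Psi(j)-\min_A\Psi$. The generation costs at least $m(\min_B\Psi-\min_A\Psi)$, and we sum over the generations. $\square$

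The inequality required in (ii) holds if $h\ge2\Psi$ everywhere and $h\le2\Psi+1$ wherever $\Psi$ is not maximal. The first of these conditions is not needed where $\Psi$ is minimal.

*Proof of Theorem 3.2.* Put $D=R/\delta-2>0$. The points, with their values of $\Psi$ and $h$, are:

| point | $u$ | $w$ | $e_j$, $1\le j<R$ | $v$ | $z$ |
|---|---|---|---|---|---|
| $\Psi$ | $0$ | $0$ | $j$ | $R$ | $R$ |
| $h$ | $0$ | $\delta$ | $2j$ | $2R$ | $2R+D$ |

The point $v$ can mutate only to $z$. Any other point $i$ can mutate to every $j\neq i$ with $\Psi(j)\le\Psi(i)+1$. The diameter is $R$. The crossover replaces $(u,w)$ or $(w,u)$ by $(v,v)$ with probability $1/2$, and otherwise does nothing.

Let $a=c=1$. Every $i\ne u,v$ can mutate to $u$, so $H_0(i)=1$. Sending one individual along $v\to z\to u$ gives $H_0(v)\le2+D=R/\delta$. Lemma 6.3 gives $V_0(u,i)\ge\delta m$ and $V_0(u,v)\ge Rm$. Thus $\liminf s_m(\beta_0)\ge\delta$.

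Now allow crossover and arbitrary $a,c$, and start from $v$. While the pool is contained in $\{v,z\}$, losing $v$ without creating another point costs at least $m\min(a,cD)$. As long as $v$ is present, creating another point requires a mutation to $z$, a selection of $z$ at cost $cD$, and a second mutation. Hence $H(v)\ge2a+cD$ for large $m$. By Lemma 6.1,
$$\limsup s_m(\beta)\le\frac{c\delta}{2(2a+cD)}\le\frac{\delta}{2D}=\frac{\delta^2}{2R-4\delta}.$$
For $a=c=1$ the first bound equals $\delta^2/(2R)$. Together with Theorem 3.1 and the lower bound on $s_m(\beta_0)$, this gives both limits. $\square$

*Proof of Theorem 3.3(i).* Write $N=2n$, $u=0^N$, $w=1^N$ and $v=1^n0^n$. Let $\phi(i)$ be the absolute difference between the numbers of ones in the two halves of $i$. Define $D$ by $2D+5=(n-3)/\delta$, and put
$$
G(t)=\begin{cases}0,&t\le1,\\ 2t,&2\le t\le n-3,\\ 2n+D,&t\ge n-2.\end{cases}
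$$
Set $h(u)=0$, $h(v)=2n$ and, elsewhere,
$$h(i)=G(\phi(i))+\delta+\delta^2\sum_{k=1}^N2^{-k}i_k.$$
This function is injective.

Let $a=c=1$. For $i\ne u,v$, change a one to a zero in the half with more ones, or in either half in case of a tie. The result is fitter, so $H_0(i)=1$. Changing three ones of $v$ in succession reaches a fitter point, so $H_0(v)\le3+2(D+1)$.

Lemma 6.3 applies with $\Psi=\min(n-2,\max(1,\phi))$. It gives $V_0(u,i)\ge\delta m$ and $V_0(u,v)\ge(n-3)m$. Hence $Q_0\ge\delta m$.

Cutting $(u,w)$ in the middle produces $v$ and the less fit word $0^n1^n$. All words within distance two of $v$ have $\phi\ge n-2$. Lemmas 6.1 and 6.2 give, for all $a,c$,
$$
\limsup s_m(\beta)\le\frac{\delta+\delta^2}{2D}=\frac{\delta^2(1+\delta)}{n-3-5\delta}\le\frac{3\delta^2}{N-6}.\qquad\square
$$

*Proof of Theorem 3.3(ii).* Choose parents $u,w$ which can produce a new word. For a conservative crossover each offspring determines the other, so both offspring differ from $u$ and $w$. Since $2(1+N+\binom N2)<2^N$, some word $v$ is at distance at least three from both $u$ and $w$.

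Put $\varepsilon=8N\delta\le1/2$ and $D=N/\varepsilon\ge2N$. Set $h(u)=0$, $h(w)=\varepsilon$ and $h(v)=1$. Give distinct deficits in $(D+1,D+2)$ to the words at distance one or two from $v$. Give distinct deficits in $(1,2)$ to all remaining words. Lemmas 6.1 and 6.2 yield
$$\limsup s_m(\beta)\le\frac{\varepsilon}{2D}=32N\delta^2.$$

Now take $\beta_0$ and $a=c=1$. From $i\ne u$, send one individual along a shortest path to the complement of $v$, and then along a shortest path to $u$. Stop at the first word fitter than $i$. There are at most $2N$ steps, and the route never enters the ball of radius two around $v$ from outside.

If $i\ne v$, each selection on this route costs at most two, so $H_0(i)\le6N$. If $i=v$, two selections cost at most $D+1$ and the others at most one, so $H_0(v)\le2D+4N\le4D$.

Lemma 6.3 gives $V_0(u,i)\ge\varepsilon m$. Also $V_0(u,v)\ge m/2$, because every slot pays at least $1-\varepsilon$ when the pool first ceases to meet $\{u,w\}$. Therefore
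$$\frac{Q_0}{m}\ge\min\Big(\frac{\varepsilon}{6N},\frac1{8D}\Big)=\delta.\qquad\square$$

## 7. Prescribing the population sizes

We prove Theorem 3.5. Rescaling $f$ and all costs, we may assume $a=c=1$. We build two hills separated by a valley with many passes. The population size determines which pass is cheapest, and a slight tilt of that pass determines which hill is favored.

### 7.1. The fitness function

Put $J=2^{N-4}$. Refining the partition if necessary, choose
$$5=m_J<\dots<m_1=M$$
so that $1_S$ and $1_{S_0}$ are constant on $I_0=[M,\infty)$ and on each $I_j=[m_{j+1},m_j)$, $1\le j<J$. Both vanish on $I_0$. For $0\le x<2J$, define
$$
g(x)=-\sum_{t=1}^x\big(m_{\lceil t/2\rceil}-\tfrac12\big),\qquad g_0(x)=-\sum_{t=1}^x\big(m_{\lfloor t/2\rfloor+1}-\tfrac12\big).
$$
Put $\varepsilon=1/(1000JM)$, $\eta=\varepsilon/(2M)$, $\gamma=\eta/M$, and
$$F(x)=3.8+\varepsilon(mx+g(x)),\qquad F_0(x)=4.7+\varepsilon(mx+g_0(x)).$$
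Inspecting the increments in $x$ gives the following fact.

**(M)** If $m\in I_j$, then $F$ is minimal at $2j$ and $F_0$ is minimal at $(2j-1)^+$. In each case all other values exceed the minimum by at least $\varepsilon/2$.

Write a word as $(x,y)$. Here $x\in\{0,\dots,2J-1\}$ is the integer coded by the first $N-3$ letters, and $y\in\{0,1\}^3$ is the suffix. The hills $T_0$ and $T_1$ consist of the words with suffix $000$ and $111$, respectively. The other words form the valley. Set
$$
\begin{aligned}
h(x,000)&=\varepsilon x+\xi_0(x),& h(x,100)&=\varepsilon x+0.8+\varepsilon g(x),\\
h(x,111)&=\varepsilon x+\xi_1(x),& h(x,110)&=\varepsilon x+0.9+\varepsilon(g_0(x)-g(x)),
\end{aligned}
$$
and give the other words distinct deficits in $(0.91,1)$. The tilts $(\xi_0(x),\xi_1(x))$ are:

- $(0,\gamma)$ for $x=0$, and $(0,\eta)$ for $x=2J-1$;
- for $x=2j$ with $1\le j<J$: $(0,\eta)$ if $I_j\subset S$, and $(\eta,0)$ otherwise;
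- for $x=2j-1$ with $1\le j<J$: $(\eta,0)$ if $I_j\subset S_0$, and $(0,\eta)$ otherwise.

The deficits on the hills are distinct, $h(x,100)$ is strictly decreasing, and $h(x,110)$ is strictly increasing. Thus $h$ is injective. Each valley word has a neighbor on a hill. On a hill, changing a one of $x$ to zero improves the fitness. The only local maxima are therefore $u=p_0=(0,000)$ and $v=p_1=(0,111)$.

On the hills, $Mh<0.002$. Selecting a valley word from a pool which meets a hill costs at least $0.79$, and at least $0.89$ if its suffix has two ones.

### 7.2. Reduction to the two local maxima

This subsection applies to both $\beta$ and $\beta_0$. For distinct words put $\widetilde V=V-1$.

**Lemma 7.1.** *For $i\ne j$ we have $\widetilde V(i,j)\ge\min\big(1,m(h(j)-h(i))^+\big)$. If $i,j$ are neighbors, then $\widetilde V(i,j)\le m(h(j)-h(i))^+$. Otherwise $\widetilde V(i,j)\ge1$.*

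*Proof.* At least one mutation is needed, and a path with two mutations costs at least two. If there is only one, then $i,j$ are neighbors and, by (P), crossover only permutes individuals. In this case $i$ can disappear only when all slots select $j$. For the upper bound, mutate one individual to $j$ and select $j$ everywhere. $\square$

For $\sigma\in\{0,1\}$, let $L_\sigma$ be the least total $\widetilde V$-cost of a chain of distinct words from $p_\sigma$ to $p_{1-\sigma}$.

**Lemma 7.2.** *If $L_\sigma>L_{1-\sigma}$, the algorithm settles on $p_\sigma$.*

*Proof.* All the graphs defining $W$ have $|E|-1$ arrows, so we may compare their $\widetilde V$-costs. By Lemma 7.1, an arrow to a fitter neighbor has cost zero, and an arrow leaving a local maximum has positive cost.

Every $p_\sigma$-graph contains a chain from $p_{1-\sigma}$ to $p_\sigma$. Any such chain can be completed to a $p_\sigma$-graph by arrows to fitter neighbors. Hence $W(p_\sigma)=|E|-1+L_{1-\sigma}$.

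Suppose that $i$ has a fitter neighbor $j$. In an $i$-graph, delete the arrow leaving $j$ and add $i\to j$. This shows that $W(j)\le W(i)$, strictly if $j$ is a local maximum. Thus only local maxima can minimize $W$, and (C1) applies. $\square$

### 7.3. The costs of crossing the valley

For $i=(x,\sigma\sigma\sigma)\in T_\sigma$, let $i'$ be the word of the other hill with the same prefix. Put $d(i)=(h(i')-h(i))^+$ and
$$
\begin{aligned}
B(i)&=3+h(x,100)-h(i)=3.8+\varepsilon g(x)-\xi_\sigma(x),\\
B_0(i)&=3+h(x,100)+h(x,110)-2h(i)=4.7+\varepsilon g_0(x)-2\xi_\sigma(x).
\end{aligned}
$$
Call a mutation *transverse* if it changes the suffix.

**Lemma 7.3 (With crossover).** *For $m\ge5$, $i\in T_\sigma$ and $j\notin T_\sigma$,*
$$V(i,j)\ge B(i),\qquad V(i,i')\le B(i)+(m-2)\,d(i).$$

*Proof.* For the upper bound we keep the prefix fixed and write only suffixes. Slots not mentioned select $i$.

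Starting from $000$, mutate one individual to $100$ and select it into the first pair. Mutate this pair to $(110,001)$ and exchange the last letters, obtaining $(111,000)$. Starting from $111$, mutate one pair to $(101,110)$ and exchange the last letters. Then select the resulting $100$ once and mutate it to $000$. In both cases we reach the pool $\{i,i'\}$ at cost $B(i)$.

If $i'$ is fitter than $i$, we are done. Otherwise, fill the last group with $i'$ and all other pairs with $(i,i')$. Exchanging last letters sends these pairs into the valley, and $i'$ becomes the fittest point. We have selected $\lfloor m/2\rfloor+1\le m-2$ copies of $i'$.

For the lower bound, stop a path at its first pool disjoint from $T_\sigma$. Suppose that its cost is less than $B(i)$. It then has at most three mutations. By (P), a population selected entirely in $T_\sigma$ needs $m\geq5$ transverse mutations to give a pool disjoint from $T_\sigma$, so this cannot happen.

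*Case 1: there are three transverse mutations.* The prefix never changes. As long as selection gives $(i,\dots,i)$, the next pool consists of $i$ and words at distance at most two from it. The first different selection costs at least $h(x,100)-h(i)$. The total is at least $B(i)$, a contradiction.

*Case 2: there are at most two.* The other hill is never reached. Let $r$ be the number of valley words selected in the last generation, counted with multiplicity. Let $q$ be the number of transverse mutations in that generation and $q'$ the number before it. The cost is at least $q+q'+0.79r$. Since $r\ge1$, we have $q'\ge1$.

If $q'=2$, then $q=0$ and every group must select a valley word. Hence $r\ge3$, and the cost exceeds four.

If $q'=1$, the selected suffixes can differ at only one position. By (P), a group without a transverse mutation must select only valley words. Hence $r\ge5-2q$ with $q\le1$, and the cost again exceeds four. Both alternatives contradict $B(i)<4$. $\square$

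**Lemma 7.4 (Without crossover).** *For $m\ge5$, $i\in T_\sigma$ and $j\notin T_\sigma$,*
$$V_0(i,j)\ge\min\big(4.8,\ B_0(i)+m\,d(i)\big),\qquad V_0(i,i')\le B_0(i)+m\,d(i).$$

*Proof.* For the upper bound, send one individual along $000,100,110,111$, or along the reverse path, and then select $i'$ everywhere.

For the lower bound, stop at the first pool disjoint from $T_\sigma$, and suppose that the cost is less than $4.8$. Assume first that the other hill has not appeared. In the last generation, every slot selects a valley word or mutates. If no valley word is selected, this costs at least five. Otherwise there was an earlier mutation, and the total is at least $1+0.79m>4.8$.

The other hill therefore appears. Follow the ancestry of a first individual on it. This lineage has at least three transverse mutations. It has been selected with a suffix containing one one, and with a suffix containing two ones, at a total cost of at least $1.68$. The path thus has exactly three mutations, and the prefix is fixed. These mutations and two selections cost at least $B_0(i)$.

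Only the first mutation acts on a copy of $i$, and it is not in the last generation. The last selection therefore contains no copy of $i$. If the pool from which it is drawn did not contain $i'$, the total cost would be at least $3+0.79m>4.8$. So this selection comes after the two already counted, and it adds at least $m\,d(i)$. $\square$

### 7.4. Proof of Theorem 3.5

From $p_\sigma$ we can descend monotonically to any $i\in T_\sigma$, cross to $i'$, and climb to $p_{1-\sigma}$. Conversely, every chain from $p_\sigma$ to $p_{1-\sigma}$ has a first exit from $T_\sigma$. For either algorithm, Lemma 7.1 gives
$$L_\sigma+1\le m\big(h(i)-h(p_\sigma)\big)+V(i,i')\qquad(i\in T_\sigma),\tag{3}$$
$$L_\sigma+1\ge\min_{i\in T_\sigma,\ e\notin T_\sigma}\Big[\min\big(1,m(h(i)-h(p_\sigma))\big)+V(i,e)\Big].\tag{4}$$

First let $m\in I_j$ with $j\ge1$. Then $m<M$, so $m\eta<\varepsilon/2$ and $m\gamma<\eta$. The truncation at $1$ in (4) and the truncation at $4.8$ in Lemma 7.4 are inactive.

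With crossover, choose $\sigma$ such that $\xi_\sigma(2j)=\eta$. Lemma 7.3, (M), (3) and (4) give
$$
\begin{aligned}
L_\sigma+1&\ge\min_x\big[F(x)+(m-1)\xi_\sigma(x)\big]-m\gamma=F(2j)+(m-1)\eta-m\gamma,\\
L_{1-\sigma}+1&\le F(2j)+(m-2)\eta.
\end{aligned}
$$
By Lemma 7.2, the algorithm settles on $p_\sigma$. By construction, $\sigma=1$ exactly when $m\in S$.

Without crossover, choose $\sigma$ such that $\xi_\sigma(2j-1)=0$. Lemma 7.4 similarly gives
$$
\begin{aligned}
L_\sigma+1&\ge\min_x\big[F_0(x)+(m-2)\xi_\sigma(x)+m\,d(x,\sigma\sigma\sigma)\big]-m\gamma\\
&=F_0(2j-1)+m\eta-m\gamma,\\
L_{1-\sigma}+1&\le F_0(2j-1)+(m-2)\eta.
\end{aligned}
$$
The algorithm settles on $p_\sigma$, and $\sigma=1$ exactly when $m\in S_0$.

Finally, let $m\ge M$. On $T_0$ we have $\min(1,mh)\ge Mh$. Applying (M) at the size $M$ in (4) gives $L_0+1\ge3.8$ with crossover and $L_0+1\ge4.7$ without it. Taking $i=v$ in (3) gives, respectively, $L_1+1\le3.8-\gamma$ and $L_1+1\le4.7-2\gamma$. Both algorithms settle on $u$. $\square$

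## Appendix

*Proof of Proposition 3.4.* Let $E=\{u,w,y,z\}$, with mutations in both directions along the path $u-w-y-z$. Set $f(u)=2$ and $f=1$ elsewhere, and take $a=8$, $c=1$. Under crossover, a pair of distinct individuals may remain unchanged or become $(u,u)$. The pairs $(u,w)$ and $(w,u)$ may also become $(z,z)$.

For large $m$, an attractor with at least two points has $H=0$, since two distinct points can mate in free slots and produce $u$. The singletons $w,y,z$ have $H=8$. Thus $Q=\frac18\min_{i\ne u}V(u,i)$.

Losing $u$ costs at least one per pair. For even $m$, start from the pool $\{u,w\}$, select $(u,w)$ in every pair, and turn every pair into $(z,z)$. The minimum is therefore $m/2+O(1)$.

Let $m$ be odd. From the pool $\{u,w,z\}$, select $z$ in its block and in the unpaired slot. Select $(u,w)$ in every other pair and turn it into $(z,z)$. This gives $V(u,z)\le2m/3+O(1)$.

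For the reverse bound, take a path from $u$ to $i\ne u$. Let $A$ be its last pool containing $u$, and let $B$ be the next pool. From $B$ on, all pools lie in one level. Losing a point then requires a mutation in every pair of its block, at cost at least $8\lfloor m/8\rfloor$. We may therefore assume that no such loss occurs, so that $B=\{i\}$.

In the generation from $A$ to $B$, each pair pays at least one. A pair paying less than two must select $u$ and $w$ and become $(z,z)$. Thus the cost is at least $m-1$ unless $i=z$.

If $i=z$, the unpaired slot must select $y$ or $z$, so $A$ contains one of these points. Their blocks together cover at least $m/3-O(1)$ slots, and $w$ cannot be selected there. The cost is at least $m/2+m/6-O(1)$. The minimum is therefore $2m/3+O(1)$, and (2) gives the two limits. $\square$
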